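# Near-optimal oracle complexity for non-convex minimization below the error level of the subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to logarithmic factors, how many oracle calls are needed to come close to a point with a subgradient of norm at most $\eta$, when function values are exact but subgradients carry an error $\varepsilon>\eta$. For $L$-Lipschitz lower $C^{1,\alpha}$ functions on $\mathbb R^n$ with modulus $\rho s^\alpha$ and initial gap $\Delta$, and for $\varepsilon\le L$, the answer is $\kappa\, n\min\{n,\varepsilon^2/\eta^2\}$, where $\kappa=\Delta\rho^{1/\alpha}\eta^{-1-1/\alpha}$. The upper bound is attained by a randomized cutting plane method which does not know $\varepsilon$. The lower bound holds for all randomized algorithms, provided $\kappa$ is large, $\varepsilon/\eta\gtrsim\log\kappa$ and $n\gtrsim\log^2(n\kappa)$. The case $\varepsilon=L$, $\alpha=1$ gives, in this range, the complexity of derivative-free minimization of weakly convex functions.

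## 1 Introduction

Our subject is the program

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is Lipschitz, non-smooth and non-convex. Information about $f$ comes from an oracle, which at a point $y$ returns $f_a(y)$ and $g_a(y)$ with

$$|f_a(y)-f(y)|\le\bar\varepsilon,\qquad \operatorname{dist}(g_a(y),\partial f(y))\le\varepsilon.\tag{2}$$

Here $\partial f$ is the Clarke subdifferential. Noll [22] analyzed a bundle method in this model. For lower $C^1$ functions with a bounded sublevel set and exact values, $\bar\varepsilon=0$, he showed that every accumulation point of the serious iterates has a subgradient of norm at most a multiple of $\varepsilon$. The multiple can be brought close to 2.

We ask what it costs to go below that level. Call $x$ *$(r,\eta)$-critical* if some $\hat x$ with $\|\hat x-x\|\le r$ satisfies $\operatorname{dist}(0,\partial f(\hat x))\le\eta$. Suppose $f$ is $L$-Lipschitz, $f(0)-\inf f\le\Delta$, and $f$ is lower $C^{1,\alpha}$ with modulus $\rho s^\alpha$ in the sense of (4) below. Put $r=(\eta/\rho)^{1/\alpha}$ and $\kappa=\Delta/(\eta r)$. We prove that with exact values, the optimal number of oracle calls to find an $(r,\eta)$-critical point is

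$$\kappa\, n\,\min\Big\{n,\frac{\varepsilon^2}{\eta^2}\Big\}\tag{3}$$

up to logarithmic factors. This assumes $\kappa\ge C$, $C\eta\log\kappa\le\varepsilon\le L$ and $n\ge C\log^2(n\kappa)$, where $C$ depends only on $\alpha$.

In this range the error $\varepsilon$ takes over the role of the Lipschitz constant, which survives only in a logarithm. Inexact subgradients thus remain useful for targets well below $\varepsilon$, and stop being useful at $\eta\approx\varepsilon/\sqrt n$. For $\varepsilon=L$ the answer $g_a\equiv0$ is admissible, so (3) contains the derivative-free case. For weakly convex functions it then reads $\min\{n\rho\Delta L^2\eta^{-4},\,n^2\rho\Delta\eta^{-2}\}$.

Convex bundle methods with unknown oracle errors were studied by Hintermüller [14] and Kiwiel [16]. Non-convex work after [22] includes Hare, Sagastizábal and Solodov [13], Bolte *et al.* [3], and Berahas, Curtis and Zebiane [2]. In these papers the guaranteed accuracy is limited by the errors. With exact subgradients, Davis and Drusvyatskiy [8] obtain the dimension-free rate $\eta^{-4}$ for weakly convex functions. For lower bounds in that setting see Li and Pan [20] and [26], and for Goldstein stationarity see Kornowski [17]. A derivative-free method for the latter with linear dependence on $n$ is given in [18].

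Lower bounds for function values have traditionally relied on stochastic noise, as in [10]. Exact values are harder to handle, because one real number may carry unlimited information. For convex functions this was overcome by Kerger [15] and, for randomized algorithms, by Zhang *et al.* [25]. Our Lemma 7 uses the random maxima of linear forms and the posterior mean viewpoint of [25], and is proved here in full.

The main new step is to force an algorithm to solve about $\kappa$ such convex problems in succession. Placing them in disjoint coordinates would divide their dimension by $\kappa$, and chains of the type used in [5] need a dimension exceeding their length. Our construction reuses $O(\log\kappa)$ blocks of coordinates, and keeps both the Lipschitz constant and the non-convexity small. To our knowledge, a lower bound of order (3) was not known even for $\varepsilon=L$.

The algorithm combines known devices: cutting planes for non-convex descent [9], finite differences at a perturbed point [19], correction of a gradient estimate on a random subspace [12], and the observation that a cut need only be accurate in one unknown direction [21].

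Section 2 fixes the model. Sections 3 and 4 describe the algorithm, and Sections 5 and 6 prove the upper bound for an arbitrary modulus. Section 7 constructs the hard functions, and Section 8 proves the lower bound. Section 9 treats inexact values, and Section 10 gives an application to control.

## 2 Preparation

A modulus is a non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0^+)=0$. Let $\mathscr F(\omega,L,\Delta)$ be the class of $L$-Lipschitz functions on $\mathbb R^n$ with $f(0)-\inf f\le\Delta$ and

$$g^\top(z-y)\le f(z)-f(y)+\omega(\|z-y\|)\|z-y\|\quad\text{for all }y,z\text{ and }g\in\partial f(y).\tag{4}$$

A lower $C^1$ function satisfies (4) with some modulus on every compact set [24]. The moduli $\rho s^\alpha$, $0<\alpha\le1$, correspond to lower $C^{1,\alpha}$ functions [6]. For $\alpha=1$, (4) says that $f+\rho\|\cdot\|^2$ is convex. Inequality (4) forces $\partial f(y)=\{\nabla f(y)\}$ wherever $f$ is differentiable, hence almost everywhere.

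An oracle is a Borel map $(f_a,g_a)$ satisfying (2). An algorithm chooses each query, and finally its output, as a Borel function of the earlier answers and a random seed. Only oracle calls are counted.

**Lemma 1.** *If $x$ is not $(r,\eta)$-critical, there exists $y^*$ with $\|y^*-x\|\le r$ and $f(y^*)\le f(x)-\eta r$.*

*Proof.* Let $y^*$ minimize $f+\eta\|\cdot-x\|$ on the closed ball $B(x,r)$. An interior minimizer would satisfy $\operatorname{dist}(0,\partial f(y^*))\le\eta$. Hence $\|y^*-x\|=r$, and comparison with $x$ gives the claim. □

We use three classical facts.

**(F1)** A half-space whose boundary passes through the centroid of a bounded open convex set contains at most the fraction $1-1/e$ of its volume [11].

**(F2)** Let $\Pi$ be the orthogonal projection onto a uniformly random $b$-dimensional subspace of $\mathbb R^n$. For a unit vector $v$ and $0<t<1$, by [7],

$$\mathbb P\big(|\tfrac nb\|\Pi v\|^2-1|>t\big)\le2e^{-bt^2/12}.\tag{5}$$

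Applying this to $v\pm w$, for unit vectors $v,w$, gives

$$\mathbb P\big(|w^\top(\tfrac nb\Pi-I)v|>t\big)\le4e^{-bt^2/12}.\tag{6}$$

**(F3)** Let $X$ be a standard Gaussian vector on an affine subspace, conditioned on a convex set of positive probability. Then $\mathbb P(v^\top(X-\mathbb EX)>s\|v\|)\le e^{-s^2/2}$ for $s>0$. Indeed, by [4] the variance of $v^\top X$ is at most $\|v\|^2$ under every exponential tilt of this law, which bounds the logarithm of its Laplace transform.

*Remark 1.* For $\alpha=1$, the gradient of the Moreau envelope with parameter $1/(4\rho)$ is a subgradient of $f$ at the proximal point. If its norm is at most $\eta$, then $x$ is $(\eta/\rho,\eta)$-critical. Our lower bound therefore also applies to the criterion of [8, 20].

## 3 Elements of the algorithm

### 3.1 Parameters

Fix a target $0<\eta\le L$, a radius $r>0$ with $\omega(3r)\le\eta/24$, and a failure probability $0<\zeta<1$. Put

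$$\theta=\frac{\eta r}8,\quad a=\frac\theta L,\quad J=\Big\lfloor\frac\Delta\theta\Big\rfloor+2,\quad \bar k=\Big\lceil3n\log\frac{32L}\eta\Big\rceil,\quad\beta=\frac\zeta{8J\bar k},\quad\ell=\log\frac4\beta.\tag{7}$$

The difference step $h>0$ has to satisfy

$$\frac{nLh}a+3\omega(h)+\frac{2\bar\varepsilon}h\le\frac{\beta\eta}{32n^2}.\tag{8}$$

With exact values every sufficiently small $h$ will do. Condition (8) implies $h\le a\le r/8$ and $\bar\varepsilon\le\theta/2$.

### 3.2 Trial steps

At the serious iterate $x$, the inner loop maintains an open convex set $P_k\subset B(x,r)$ with centroid $c^k$. The trial step $y^k$ is drawn uniformly from the cube $c^k+[-a/\sqrt n,a/\sqrt n]^n$, so that $\|y^k-c^k\|\le a$. It is accepted if $f_a(y^k)\le f_a(x)-\theta$, and is a null step otherwise.

### 3.3 Estimating the error

At a null step $y$ we compare the reported subgradient with function values. For a unit vector $u$, one oracle call yields the residual

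$$\sigma(u)=\frac{f_a(y+hu)-f_a(y)}h-g_a(y)^\top u.\tag{9}$$

Draw two independent, uniformly random orthonormal bases $(u_i')$ and $(u_i)$. With $b_0=\min\{n,\lceil48\ell\rceil\}$ put

$$\hat\varepsilon=\eta+2\Big(\frac n{b_0}\sum_{i=1}^{b_0}\sigma(u'_i)^2\Big)^{1/2},\qquad b=\min\big\{n,\lceil3072\,\ell\,\hat\varepsilon^2/\eta^2\rceil\big\}.\tag{10}$$

### 3.4 Corrected cutting planes

The corrected subgradient is

$$\hat g=g_a(y)+\frac nb\sum_{i=1}^b\sigma(u_i)u_i.\tag{11}$$

Its error may be much larger than $\varepsilon$ in norm. What we need is that the error is small, with high probability, in any single direction fixed in advance.

## 4 Algorithm

**Algorithm 1.** Corrected cutting plane method for (1).

**Parameters:** as in (7) and (8).

1. **Initialize outer loop.** Put $x=0$ and call the oracle at $x$.
2. **Initialize inner loop.** Put $k=1$ and let $P_1$ be the interior of $B(x,r)$.
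3. **Trial step.** Draw $y^k$ as in Section 3.2 and call the oracle there.
4. **Acceptance test.** If $f_a(y^k)\le f_a(x)-\theta$, replace $x$ by $y^k$ and go to step 2.
5. **Correction.** Compute $\hat g_k$ at $y^k$ by (9)–(11).
6. **Cut.** Put $P_{k+1}=\{z\in P_k:\hat g_k^\top(z-c^k)<0\}$. If $P_{k+1}=\emptyset$ or $k=\bar k$, return $x$. Otherwise increase $k$ and go to step 3.

## 5 Analysis of the inner loop

In this section and the next, $f\in\mathscr F(\omega,L,\Delta)$ and the conditions of Section 3.1 hold. For the analysis we regard (9)–(11) as defined whether or not the trial step is accepted.

**Lemma 2.** *Fix the centroid and a unit vector $w$, and let $y$ be the trial step. Then*

$$\mathbb P\big(|w^\top(\hat g-\nabla f(y))|>\eta/8\big)\le3\beta,\qquad\mathbb P\big(\hat\varepsilon>3(\varepsilon+\eta)\big)\le2\beta.$$

*Proof.* i) Almost surely $f$ is differentiable at $y$, and $\xi=\nabla f(y)-g_a(y)$ has $\|\xi\|\le\varepsilon$. Write $\sigma(u)=\xi^\top u+e(u)$.

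Fix a unit vector $u$ and let $D(y)=(f(y+hu)-f(y))/h$. Inequality (4) with $z=y\pm hu$ gives

$$D(y-hu)-\omega(h)\le\nabla f(y)^\top u\le D(y)+\omega(h).$$

Consequently

$$|e(u)|\le D(y)-D(y-hu)+3\omega(h)+2\bar\varepsilon/h.$$

We have $|D|\le L$, and the laws of $y$ and $y-hu$ have total variation distance at most $h\|u\|_1\sqrt n/(2a)\le nh/(2a)$. By (8), $\mathbb E|e(u)|\le\beta\eta/(32n^2)$.

Let $Z$ be the sum of $|e(u)|$ over the $2n$ vectors of the two bases. By Markov's inequality, $Z\le\eta/(16n)$ except with probability $\beta$.

ii) Let $\Pi'$ project onto the span of $u_1',\dots,u'_{b_0}$. By (5) with $t=1/2$, except with probability $\beta$,

$$\tfrac12\|\xi\|^2\le\tfrac n{b_0}\|\Pi'\xi\|^2\le\tfrac32\|\xi\|^2.$$

This is trivially true if $b_0=n$. The square root in (10) differs from $\sqrt{n/b_0}\,\|\Pi'\xi\|$ by at most $\sqrt nZ$. So outside the two exceptional events, $\|\xi\|\le\hat\varepsilon\le3(\varepsilon+\eta)$.

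iii) Condition on $y$ and the first basis, which fixes $\xi$, $\hat\varepsilon$ and $b$. Let $\Pi$ project onto the span of $u_1,\dots,u_b$. Then

$$\hat g-\nabla f(y)=(\tfrac nb\Pi-I)\xi+\tfrac nb\sum_{i\le b}e(u_i)u_i.$$

The first term vanishes if $b=n$. Otherwise (6) with $t=\eta/(16\hat\varepsilon)$ shows that, except with probability $\beta$, its product with $w$ is at most $t\|\xi\|$ in absolute value. The second term has norm at most $nZ$. Outside the three exceptional events each contribution is at most $\eta/16$. □

**Lemma 3.** *Suppose the inner loop starts at a point $x$ which is not $(r,\eta)$-critical. Then it returns $x$ in step 6 with probability at most $6\beta\bar k$.*

*Proof.* i) Take $y^*$ from Lemma 1 and put $Y=y^*+\frac\eta{16L}(P_1-y^*)\subset P_1$. Points of $Y$ lie within $\theta/L$ of $y^*$, so $f\le f(x)-7\theta$ on $Y$.

ii) A null step satisfies $f(y^k)>f(x)-\theta-2\bar\varepsilon\ge f(x)-2\theta$. Fix $z\in Y$. As $\|z-y^k\|\le3r$, inequality (4) gives

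$$\nabla f(y^k)^\top(z-c^k)\le-5\theta+3r\omega(3r)+La\le-3\theta.$$

Since $\|z-c^k\|\le2r$ and $2r\cdot\eta/8=2\theta$, the $k$th cut can remove $z$ only if the error of $\hat g_k$ in the direction of $z-c^k$ exceeds $\eta/8$. Given the past, this has probability at most $3\beta$ by Lemma 2. By Fubini's theorem, the expected fraction of $Y$ removed during the inner loop is at most $3\beta\bar k$.

iii) If the loop returns $x$, then by (F1) the last set $P_{k+1}$ has volume at most

$$(1-1/e)^{\bar k}\operatorname{vol}P_1\le\Big(\frac\eta{32L}\Big)^n\operatorname{vol}P_1\le\tfrac12\operatorname{vol}Y.$$

At least half of $Y$ has then been removed, and Markov's inequality ends the proof. □

## 6 Complexity of the outer loop

**Theorem 1.** *Let $f\in\mathscr F(\omega,L,\Delta)$, $0<\eta\le L$ and $\omega(3r)\le\eta/24$. Let the oracle satisfy (2) with an unknown $\varepsilon$, and suppose (8) holds. With probability at least $1-\zeta$, Algorithm 1 returns an $(r,\eta)$-critical point after at most*

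$$C\Big(1+\frac\Delta{\eta r}\Big)\,n\log\frac{32L}\eta\,\min\Big\{n,\Big(1+\frac{\varepsilon^2}{\eta^2}\Big)\ell\Big\}\tag{12}$$

*oracle calls, where $C$ is an absolute constant.*

*Proof.* Each serious step lowers $f_a$ by at least $\theta$, and $f_a(0)-\inf f_a\le\Delta+\theta$. So there are at most $J$ inner loops and $J\bar k$ trial steps. By Lemma 3 the output fails to be $(r,\eta)$-critical with probability at most $6\beta J\bar k$.

By Lemma 2, except with probability $2\beta J\bar k$, all estimates satisfy $\hat\varepsilon\le3(\varepsilon+\eta)$. A trial step costs at most $1+b_0+b$ calls, which gives (12). The two probabilities add up to $\zeta$. □

## 7 Construction of the hard functions

We hide random vectors, called keys, at the vertices of a tree. The key of a leaf is found by solving a convex problem. The key of any other vertex becomes visible once the keys of its children are in place. When a key is in place, the coordinates used below it are free for the next subtree.

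Fix integers $m\ge2$, $T\ge1$ and $d$ with $2md\le n$ and

$$d\ge C_0T\log(2^md),\tag{13}$$

where $C_0$ is a sufficiently large absolute constant. Put

$$M=2^{m-1},\qquad K=100(m+1),\qquad r_0=\frac1{4K},\qquad\tau=\frac1{200}.$$

### 7.1 Tree and blocks

Take a complete binary tree whose root $o$ has level $m$ and whose $M$ lowest vertices have level 1. Give each of these a single child of level 0. The vertices of level 0 are the *leaves*, and all others are *inner*. Write $k(v)$ for the level of $v$, and $\lambda_v=2^{k(v)}$.

Number the vertices $1,\dots,3M-1$ in post-order. Every subtree is then an interval of integers, which begins with a leaf and ends with its top vertex.

Divide the first $2md$ coordinates into $2m$ blocks of size $d$. One block is shared by all leaves, and one belongs to the root. Each level $1,\dots,m-1$ has one block for its left children and one for its right children. Write $x_v$ for the part of $x$ in the block of $v$, and $x_\circ$ for the leaf block. Distinct vertices sharing a block have distinct parents of equal level.

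Put $s_0=0$ and $s_v=s_{v-1}-8\lambda_v$. Let $\bar s_v=s_t$, where $t$ is the first leaf in the subtree of $v$, and let $I_v=[s_v,\bar s_v]$. The numbers $\lambda_u$ on any one level of this subtree sum to at most $\lambda_v$, and distinct subtrees of equal level are disjoint. Hence

$$\bar s_v-s_v\le8(k(v)+1)\lambda_v,\qquad\operatorname{dist}(I_u,I_v)\ge8\quad\text{if }u\ne v,\ k(u)=k(v).\tag{14}$$

### 7.2 Random data

For each inner vertex draw $p_v\sim N(0,\lambda_v^2I_d/d)$. For each leaf $t$ draw $a_{t,1},\dots,a_{t,T}\sim N(0,TI_d/d)$. All draws are independent. For leaves put

$$p_t=-\frac1T\sum_{i=1}^Ta_{t,i},\qquad H_t(y)=\max_{i\le T}a_{t,i}^\top y.$$

Then $p_t\sim N(0,I_d/d)$ and $H_t(y)\ge-p_t^\top y$. We call the data *regular* if for all $v$, all $i$ and all leaves $t\ne t'$,

$$\begin{gathered}0.9\lambda_v\le\|p_v\|\le1.1\lambda_v,\qquad\|a_{t,i}\|\le2\sqrt T,\\ H_t(p_t)\le-\|p_t\|^2+0.01,\qquad H_{t'}(p_t)\le0.01.\end{gathered}\tag{15}$$

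Each norm condition fails with probability at most $2e^{-cd}$, with $c>0$ absolute. The vectors $a_{t,i}+p_t$ and $a_{t',i}$ are centered Gaussian, independent of $p_t$, with covariance at most $TI_d/d$. So the product of any one of them with $p_t$ exceeds $\tau\|p_t\|$ with probability at most $e^{-\tau^2d/(2T)}$. By (13) and a union bound, the data are regular with probability at least $0.99$.

### 7.3 The function

Let $\delta_v(z)=\|z_v-p_v\|$. Each vertex has a *ramp* $R_v$ and a *cone* $C_v$:

$$R_v=\begin{cases}s_v+\min\{\delta_v,6\lambda_v\}&v\text{ inner},\\ s_v&v\text{ a leaf},\end{cases}\qquad C_v=\bar s_v+K(\delta_v-\lambda_v/2).$$

Define recursively

$$\Phi_v=\max\{R_v,\ \Psi_u:u\text{ a child of }v\},\qquad\Psi_v=\min\{C_v,\Phi_v\},\qquad S=\Phi_o.$$

By induction $\Phi_v$ takes its values in $I_v$, and $S$ is $K$-Lipschitz.

Let $W(z)=\sum[\|z_v\|-4\lambda_v]_+$, with one term for each block other than the leaf block. Let $q(y)=\frac12\|y\|^2$ for $\|y\|\le2$ and $q(y)=2\|y\|-2$ otherwise. Put

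$$Q(y,s)=q(y)+\max\Big\{\tau\|y\|-2,\ \max_{t\text{ leaf}}\big(H_t(y)-\tfrac12|s-s_t|\big)\Big\},$$

$$\Theta(y,z)=W(z)+S(z)+Q(y,S(z)),$$

and finally

$$f(x)=\max_{u\in\mathbb R^n}\big\{\Theta(x_\circ,x+u)-8K^2\|u\|^2\big\}.\tag{16}$$

The function $\Theta$ is convex in $y$. It is Lipschitz in $z$ with constant $\sqrt{2m}+\frac32K\le2K$. Comparison with $u=0$ shows that every maximizer in (16) has $\|u\|\le r_0$.

**Lemma 4.** *For regular data, $f\in\mathscr F(\omega_0,\,2K+2+2\sqrt T,\,K2^m)$, where $\omega_0(s)=\min\{8K^2s,4K\}$.*

*Proof.* i) By (15), $\Theta$ is $(2+2\sqrt T)$-Lipschitz in $y$, which gives the Lipschitz constant. For $\|u\|\le r_0$ we have $W(u)=0$, and $Q(0,\cdot)\le0$. So $f(0)\le\bar s_o$. Also $f\ge s_o-2$, and (14) bounds the gap.

ii) Substituting $z=x+u$ shows that $f+8K^2\|\cdot\|^2$ is a maximum of convex functions. This gives (4) with modulus $8K^2s$. It also gives $g^\top w\le f'(x;w)$ for all $g\in\partial f(x)$ and all $w$.

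iii) We have $f(x)=F(x_\circ,x)$, where $F(y,x)=\max_u\{\Theta(y,x+u)-8K^2\|u\|^2\}$ is convex in $y$ and $2K$-Lipschitz in $x$. For $0<\vartheta<1$ it follows that

$$f(x+\vartheta w)\le(1-\vartheta)f(x)+\vartheta f(x+w)+4K\vartheta\|w\|.$$

Letting $\vartheta\to0$ gives $g^\top w\le f(x+w)-f(x)+4K\|w\|$. □

The next lemma shows that small subgradients occur only near the key of the root.

**Lemma 5.** *For regular data, $\delta_o(\bar x)\ge\lambda_o/5$ implies $\operatorname{dist}(0,\partial f(\bar x))>1/3000$.*

*Proof.* i) Given $z$, we trace the value $S(z)$ down the tree. Suppose $S(z)=\Phi_u(z)$, as is the case for $u=o$. If this equals $R_u(z)$, select $R_u$ and stop. Otherwise choose a child $v$ with $S(z)=\Psi_v(z)$. If this equals $C_v(z)$, select $C_v$ and stop. If not, continue with $v$.

Whenever the trace reaches a child $v$ of $u$, we have $S(z)\in I_u$ and $C_v(z)\ge S(z)\ge s_u$. By (14),

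$$K(\lambda_v/2-\delta_v(z))\le\bar s_u-s_u\le16(m+1)\lambda_v,$$

so $\delta_v(z)\ge\lambda_v/4$.

Let $U=B(\bar x,2r_0)$. Call a ramp or cone *active* if it is selected at some point of $U$, and call a vertex active if its ramp or cone is. The oscillation of $S$ on $U$ is at most 1. We obtain three facts.

- Each block belongs to at most one active vertex, by (14) applied to the parents.
- At most one ramp is active, since the ranges of distinct ramps are at least 2 apart.
- Every active vertex has $\delta_v(\bar x)\ge\lambda_v/5$. For the root this is the hypothesis, and otherwise it follows from $2r_0\le1/600$.

ii) Define a direction $e$ as follows. In the block of an active vertex put

$$e_v=\chi_v\frac{p_v-\bar x_v}{\delta_v(\bar x)},\qquad\chi_v=\begin{cases}1/100&v\text{ a leaf},\\1&v\text{ inner with active ramp},\\1/K&\text{otherwise}.\end{cases}$$

All other coordinates of $e$ vanish. Then $\|e\|^2\le1+10^{-4}+2m/K^2\le2$.

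For active $v$, the derivative of $\delta_v$ along $e$ is, throughout $U$, at most

$$-\chi_v\frac{\delta_v(\bar x)-2r_0}{\delta_v(\bar x)+2r_0}\le-\frac{\chi_v}2.$$

So on $U$ active cones decrease along $e$ at rate at least $1/2$, and active ramps do not increase. On a segment in $U$, the derivative of $S$ agrees almost everywhere with that of the selected function. Hence $S$ does not increase along $e$ in $U$.

If $v$ is active and inner, $z\in U$ and $\|z_v\|\ge4\lambda_v$, then the derivative of $\|z_v\|$ along $e$ is at most

$$-\chi_v\frac{\|z_v\|-\|p_v\|-2r_0}{\|z_v\|+\|p_v\|+2r_0}\le-\frac{\chi_v}2.$$

So $W$ does not increase along $e$ in $U$ either.

iii) Let $z\in B(\bar x,r_0)$ and $0<\vartheta\le r_0/2$. Put $y=\bar x_\circ$ and $s=S(z)$. As $Q$ is $\frac12$-Lipschitz in its second argument,

$$\begin{aligned}\Theta(y+\vartheta e_\circ,z+\vartheta e)-\Theta(y,z)\le{}&[W(z+\vartheta e)-W(z)]+\tfrac12[S(z+\vartheta e)-S(z)]\\&+[Q(y+\vartheta e_\circ,s)-Q(y,s)].\end{aligned}\tag{17}$$

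The first two brackets are non-positive. The third vanishes if no leaf is active. If the leaf $t$ is active, then $\|y-p_t\|\ge1/5$, and by convexity the third bracket is at most

$$\frac\vartheta{100}\cdot\frac{Q(p_t,s)-Q(y,s)}{\|y-p_t\|}.\tag{18}$$

We show that (17) is at most $-\vartheta/2000$.

iv) Suppose the ramp of a leaf $t$ is active. Then $|s-s_t|\le1$, and $|s-s_{t'}|\ge7$ for the other leaves. Put $X=-\|p_t\|^2+0.01-\frac12|s-s_t|$, so that $X\ge-1.7$. By (15), every term of the maximum defining $Q(p_t,s)$ is at most $X$. Therefore

$$Q(p_t,s)\le-\tfrac12\|p_t\|^2+0.01-\tfrac12|s-s_t|,\qquad Q(y,s)\ge q(y)-p_t^\top y-\tfrac12|s-s_t|.$$

The convex function $\varphi=q-p_t^\top(\cdot)+\frac12\|p_t\|^2$ equals $\frac12\|\cdot-p_t\|^2$ on $B(p_t,1/5)$. Hence $\varphi(y)\ge\|y-p_t\|/10$, and

$$Q(p_t,s)-Q(y,s)\le0.01-\varphi(y)\le-\|y-p_t\|/20.$$

So (18) is at most $-\vartheta/2000$.

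v) Suppose no leaf has an active ramp. Since $Q(p_t,s)\le1$ and $Q\ge-2$, the third bracket in (17) is at most $0.15\vartheta$.

If an active ramp $R_v$ has $\delta_v\ge6\lambda_v$ somewhere on $U$, then $\|z'_v\|>4\lambda_v$ for all $z'\in U$. The first bracket is then at most $-\vartheta/2$. Otherwise every active function decreases at rate at least $1/2$, and the second term is at most $-\vartheta/4$. In both cases (17) is at most $-\vartheta/10$.

vi) Apply this with $z=\bar x+u$, where $u$ is a maximizer in (16) for the point $\bar x+\vartheta e$. We obtain $f(\bar x+\vartheta e)\le f(\bar x)-\vartheta/2000$. Every $g\in\partial f(\bar x)$ therefore satisfies $g^\top e\le-1/2000$, and $\|e\|\le\sqrt2$ gives the claim. □

### 7.4 What a function value reveals

We say that $x$ *hits* $v$ if $p_v^\top x_v>\frac23\lambda_v\|x_v\|$. If the data are regular and $x$ does not hit $v$, then $\delta_v(x)^2\ge(0.81-\frac49)\lambda_v^2$, so

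$$\delta_v(x)\ge0.6\lambda_v.\tag{19}$$

For a leaf $t$, let $A_t$ be the set of vertices $u<t$ whose parent lies on the path from the root to $t$. Put

$$S^t=\max\{s_t,\ \Psi_u:u\in A_t\}.$$

Define $f^t$ like $f$, with $S^t$ in place of $S$ and with only the leaves $t'\le t$ kept in $Q$. Then $f^t(x)$ is determined by $x$, the data of the vertices before $t$, and the single number $H_t(x_\circ)$.

**Lemma 6.** *Let the data be regular. Suppose $x$ hits no vertex $v\ge t$, and $H_{t'}(x_\circ)\le\tau\|x_\circ\|$ for all leaves $t'>t$. Then $f(x)=f^t(x)$.*

*Proof.* Only points $z\in B(x,r_0)$ matter in the definitions of $f(x)$ and $f^t(x)$. A vertex $v$ on the path from the root to $t$ has $v\ge t$. By (19), $\delta_v(z)\ge\lambda_v/2$, hence $C_v(z)\ge\bar s_v$ and $\Psi_v(z)=\Phi_v(z)$.

So $S(z)$ is the maximum of the ramps on the path and of the $\Psi_u$ for the children $u$ leaving the path. Among these, $R_t=s_t$, while the other ramps and the $\Psi_u$ with $u>t$ are at most $s_t$. Thus $S(z)=S^t(z)\ge s_t$.

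For a leaf $t'>t$ this gives $H_{t'}(x_\circ)-\frac12|S(z)-s_{t'}|\le\tau\|x_\circ\|-4$. Its term may therefore be dropped from $Q$. □

## 8 The lower bound

We first estimate the cost of one leaf.

**Lemma 7.** *Let $\gamma_1,\dots,\gamma_T$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $G=\sum_i\gamma_i$. Let each of $y^1,\dots,y^N$ be a Borel function of the preceding answers $h^j=\max_i\gamma_i^\top y^j$. Then*

$$\mathbb P\Big(-G^\top y^j>\tfrac23\sqrt{dT}\,\|y^j\|\text{ for some }j\le N\Big)\le\frac{36N\log(2T)}{dT}+Ne^{-d/18}.$$

*Proof.* i) Let $i_j$ be the smallest index attaining $h^j$, and let $\mathcal A_j$ be the $\sigma$-field generated by the first $j$ pairs $(i_l,h^l)$. Write $\Gamma=(\gamma_1,\dots,\gamma_T)$.

Fix $I\in\{1,\dots,T\}^N$. Consider the auxiliary run in which the $j$th query is answered by $\gamma_{I_j}^\top y^j$. It makes $N$ adaptive linear measurements of $\Gamma$, each involving only one $\gamma_i$. The measured directions span a product subspace $V=V_1\times\dots\times V_T$.

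Orthonormalize these directions as they arrive. Each new coefficient of $\Gamma$ is standard normal given the earlier ones. So, given the auxiliary answers, $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'\in V$ is known and $\Gamma''$ is standard Gaussian on $V^\perp$. Moreover $\mathbb Ee^{\|\Gamma'\|^2/4}\le2^{N/2}$.

ii) Let $E_I$ be the event $(i_1,\dots,i_N)=I$. On $E_I$ the true and auxiliary runs coincide. In terms of the auxiliary queries and answers, $E_I$ says that $\gamma_i^\top y^j\le h^j$ for all $i,j$, strictly when $i<I_j$. This is a product of $T$ convex conditions. Let $\pi$ be its probability given the auxiliary answers.

On $E_I$, the law of $\Gamma$ given $\mathcal A_N$ is thus the Gaussian law of part i), conditioned on a product of convex sets. Hence the $\gamma_i$ are independent given $\mathcal A_N$, and (F3) applies to the conditional law. The same is true for every $\mathcal A_j$.

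iii) Let $\mu=(\mu_1,\dots,\mu_T)=\mathbb E[\Gamma\mid\mathcal A_N]$. On $E_I$ we have $\mu=\Gamma'+\nu$, where $\nu\in V^\perp$ is the conditional mean of $\Gamma''$. Jensen's inequality applied to $e^{\nu^\top\Gamma''}$ gives $e^{\|\nu\|^2}\le\pi^{-1}e^{\|\nu\|^2/2}$, that is, $e^{\|\nu\|^2/4}\le\pi^{-1/2}$. Therefore

$$\mathbb E\big[1_{E_I}e^{\|\mu\|^2/4}\big]\le\mathbb E\big[\pi^{1/2}e^{\|\Gamma'\|^2/4}\big]\le2^{N/2}.$$

Summing over the $T^N$ choices of $I$ and using Jensen's inequality again, we get $\mathbb E\|\mu\|^2\le4N\log(2T)$.

iv) By conditional independence, $\mathbb E\mu_i^\top\mu_l=\mathbb E\gamma_i^\top\gamma_l=0$ for $i\ne l$. So the martingale $G_j=\mathbb E[G\mid\mathcal A_j]$ satisfies $\mathbb E\|G_N\|^2=\mathbb E\|\mu\|^2$. Doob's inequality gives

$$\mathbb P\Big(\max_{j\le N}\|G_j\|>\tfrac13\sqrt{dT}\Big)\le\frac{36N\log(2T)}{dT}.$$

Finally apply (F3), given $\mathcal A_{j-1}$, to the vector $-(y^j,\dots,y^j)$. It shows that $-(G-G_{j-1})^\top y^j>\frac13\sqrt{dT}\|y^j\|$ has probability at most $e^{-d/18}$. A union bound completes the proof. □

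Put $N_0=\lfloor dT/(1000\log(2T))\rfloor$. By (13) we have $N_0\ge2$, and for $N=N_0$ the bound in Lemma 7 is at most $1/20$.

**Lemma 8.** *Let an algorithm receive at most $MN_0/2-1$ exact values of the random function (16), and no other information about it. With probability at least $0.88$, the data are regular and the output does not hit the root.*

*Proof.* i) Fix the random seed. Count the output as one more query, and append the query $0$ indefinitely.

We define a simulated run with one phase for each leaf, in increasing order. Phase $t$ examines the queries one by one. If the current query hits $t$, or if $N_0$ queries have already been answered in this phase, the phase ends and passes that query on to the next. Otherwise the query $x$ is answered by $f^t(x)$. The simulation ends with the last phase. All queries examined in phase $t$ are functions of the data of the vertices $v\le t$.

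ii) Call a phase *short* if it answers fewer than $N_0$ queries. Condition on the data of the vertices before $t$. This fixes the first query of phase $t$, and its later queries are Borel functions of the values of $H_t$ at its earlier ones. We may continue this rule past a hit.

The phase is short only if one of the first $N_0$ of these queries hits $t$. With $a_{t,i}=\sqrt{T/d}\,\gamma_i$ we have $p_t=-G/\sqrt{dT}$, so Lemma 7 bounds this probability by $1/20$. By Markov's inequality, with probability at least $0.9$ no more than $M/2$ phases are short. At least $MN_0/2$ queries are then answered.

iii) A query $x$ answered in phase $t$ is independent of the data of the later vertices. It hits a given $v>t$ with probability at most $e^{-2d/9}$. For a given leaf $t'>t$, it satisfies $H_{t'}(x_\circ)>\tau\|x_\circ\|$ with probability at most $Te^{-\tau^2d/(2T)}$. The probability that one of these events occurs for some answered query is at most

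$$MN_0\big(3Me^{-2d/9}+MTe^{-\tau^2d/(2T)}\big)\le0.01,$$

by (13).

iv) With probability at least $0.88$ the data are regular, at least $MN_0/2$ queries are answered, and no event of part iii) occurs. By Lemma 6 every simulated answer is then the true value of $f$, so the simulated and true runs agree. The output is among the answered queries and does not hit the root. □

**Theorem 2.** *For $0<\alpha\le1$ there are $c,C>0$, depending only on $\alpha$, with the following property. Let $\omega(s)=\rho s^\alpha$, $r=(\eta/\rho)^{1/\alpha}$, $\kappa=\Delta/(\eta r)$ and $\Lambda=\log(n\kappa)$. Assume*

$$\kappa\ge C,\qquad C\eta\log\kappa\le\varepsilon\le L,\qquad n\ge C\Lambda^2.\tag{20}$$

*Then for every randomized algorithm making at most*

$$c\,\Lambda^{-6-1/\alpha}\,\kappa\,n\min\{n,\varepsilon^2/\eta^2\}$$

*calls, there exist $f\in\mathscr F(\omega,L,\Delta)$ and an oracle (2) with exact values, for which the output is $(r,\eta)$-critical with probability at most $1/5$.*

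*Proof.* i) We rescale (16) to $\tilde f(x)=ADf(x/D)$, where

$$A=3000\eta,\qquad D=2K(4KA/\rho)^{1/\alpha}\ge r.$$

Let the data be regular. Since $\omega_0(s)\le4K(2Ks)^\alpha$, Lemma 4 shows that $\tilde f$ satisfies (4) with modulus $A\omega_0(s/D)\le\rho s^\alpha$. Its initial gap is at most

$$ADK2^m\le C_1(m+1)^{2+1/\alpha}2^m\eta r,$$

with $C_1\ge1$ depending only on $\alpha$.

Let $m$ be the largest integer with $C_1(m+1)^{2+1/\alpha}2^m\le\kappa$. The gap is then at most $\Delta$. For $C$ large we have $2\le m\le\log_2\kappa$ and $M\ge c_1\kappa\Lambda^{-2-1/\alpha}$.

ii) Put

$$d=\lfloor n/(2m)\rfloor,\qquad T=\big\lfloor c_2\min\{\varepsilon^2/\eta^2,\ n/\Lambda^2\}\big\rfloor.$$

We have $d\ge n/(6\Lambda)$ and $\log(2^md)\le\Lambda$. So a small absolute constant $c_2$ ensures (13) and $2A\sqrt T\le\varepsilon/2$. For $C$ large, (20) gives $T\ge1$ and $A(2K+2)\le\varepsilon/2$.

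Thus $\tilde f$ is $\varepsilon$-Lipschitz. It belongs to $\mathscr F(\omega,L,\Delta)$, and $(f_a,g_a)=(\tilde f,0)$ is an admissible oracle. Moreover

$$\frac{MN_0}2-1\ge c_3\frac{MdT}\Lambda\ge c\,\Lambda^{-6-1/\alpha}\kappa\,n\min\{n,\varepsilon^2/\eta^2\}.$$

iii) Let $x$ be the output. By Lemma 8 and (19), with probability at least $0.88$ the data are regular and $\delta_o(x/D)\ge0.6\lambda_o$. Since $r\le D$ and $\lambda_o\ge4$, every $\hat x\in B(x,r)$ then has

$$\delta_o(\hat x/D)\ge0.6\lambda_o-1\ge\lambda_o/5.$$

Lemma 5 gives $\operatorname{dist}(0,\partial\tilde f(\hat x))>A/3000=\eta$, so $x$ is not $(r,\eta)$-critical. By averaging, some regular realization of the data makes the algorithm fail with probability at least $4/5$. □

**Corollary 1.** *In the setting of Theorem 2, including (20), let $\mathcal N$ be the least number of calls with which some randomized algorithm finds an $(r,\eta)$-critical point with probability at least $2/3$, for every $f\in\mathscr F(\omega,L,\Delta)$ and every oracle (2) with exact values. Then, with constants depending only on $\alpha$,*

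$$\frac c{\log^{6+1/\alpha}(n\kappa)}\le\frac{\mathcal N}{\kappa\,n\min\{n,\varepsilon^2/\eta^2\}}\le C\log^2\frac{n\kappa L}\eta.$$

*Proof.* The lower bound is Theorem 2. For the upper bound apply Theorem 1 with radius $r/(3\cdot24^{1/\alpha})$ and $\zeta=1/3$, and stop the algorithm if it exceeds (12). □

*Remark 2.* Taking $\varepsilon=L$ and $g_a\equiv0$ in both theorems gives the same estimates for algorithms which receive function values only.

*Remark 3.* We do not claim that the logarithmic factors are sharp. The lower bound does not cover targets between $\varepsilon/(C\log\kappa)$ and $\varepsilon$, nor dimensions below $C\Lambda^2$. The upper bound does not count the work of computing centroids.

## 9 Extension to inexact values

Theorem 1 already allows errors in the values, of any sign and pattern, as long as (8) holds. It needs no relation between the errors at serious and null steps, such as axiom (1.42) in [22]. For $\omega(s)=\rho s^\alpha$, condition (8) can be met when $\bar\varepsilon/(\eta r)$ is below an inverse polynomial in $n$, $J$, $L/\eta$ and $1/\zeta$.

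Some restriction of this kind is necessary. The following concentration argument, of the type used for approximately convex functions in [23], shows that a fixed value error makes every target below $\varepsilon$ exponentially expensive in $n$.

**Proposition 1.** *Let $0<\eta<\varepsilon\le L$, $\Delta\ge4\eta r$ and $0<\bar\varepsilon\le\eta r$. For every algorithm making $N$ calls there are a convex $f\in\mathscr F(0,L,\Delta)$ and an oracle (2), for which the output is $(r,\eta)$-critical with probability at most*

$$(2N+1)\exp\Big(-\frac{n\bar\varepsilon^2}{128\,\eta^2r^2}\Big).$$

*Proof.* Let $A=\min\{\varepsilon,2\eta\}$ and $f(x)=A\|x-z\|$, with $z$ uniform on the sphere of radius $2r$. Put $f_0(x)=A(\|x\|^2+4r^2)^{1/2}$. The oracle returns $g_a=0$. It returns the value $f_0(x)$ if $|f_0(x)-f(x)|\le\bar\varepsilon$, and $f(x)$ otherwise.

We have $f_0(0)=f(0)$. For $x\ne0$,

$$|f_0(x)-f(x)|\le2A\frac{|x^\top z|}{\|x\|}\le8\eta r\,|\cos\angle(x,z)|.$$

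For fixed $x$, the cosine is at least $t\in(0,1)$ with probability at most $e^{-nt^2/2}$, see [1].

Run the algorithm on the answers $(f_0,0)$, which do not depend on $z$. The true oracle differs at a given query with probability at most $2\exp(-n\bar\varepsilon^2/(128\eta^2r^2))$. Since $A>\eta$, the output is $(r,\eta)$-critical only if it lies within $r$ of $z$. This forces a cosine of at least $\sqrt3/2$, which has probability at most $e^{-3n/8}$. A union bound and averaging over $z$ finish the proof. □

We do not determine the exact threshold for $\bar\varepsilon$ between (8) and Proposition 1.

## 10 Example from control

The motivating objective in [22] is the closed-loop $H_\infty$-norm

$$f(x)=\sup_{\nu\in\mathbb R}\overline\sigma\big(G(x,\mathrm i\nu)\big),$$

where the state-space data of $G$ depend smoothly on the controller parameters $x$. It is lower $C^2$ on the open set of stabilizing parameters [22, Lemma 9].

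Suppose $0$ is stabilizing and $\{f\le f(0)+1\}$ is a compact subset of that open set. Then there are $L$, $\rho$ and $\bar r>0$ such that, on every ball of radius $\bar r$ centered in this sublevel set, $f$ is $L$-Lipschitz and satisfies (4) with $\omega(s)=\rho s$.

The proof of Theorem 1 uses $f$ only on the balls $B(x,2r)$ around the serious iterates, and these iterates satisfy $f(x)\le f(0)+2\bar\varepsilon$. So for small $\eta$ the theorem applies with $r=\eta/(72\rho)$. If the norm is evaluated to the tolerance (8), then with high probability

$$\frac{\rho\Delta}{\eta^2}\,n\min\Big\{n,1+\frac{\varepsilon^2}{\eta^2}\Big\}$$

evaluations suffice to find an $(r,\eta)$-critical controller, up to logarithmic factors, whatever the subgradient error $\varepsilon$. Theorem 2 concerns the whole class $\mathscr F(\omega,L,\Delta)$ and makes no assertion about this subclass.

## References

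1. Ball, K.: An elementary introduction to modern convex geometry. In: Flavors of Geometry, MSRI Publ. **31**, 1–58 (1997).
2. Berahas, A.S., Curtis, F.E., Zebiane, L.: Gradient sampling for noisy nonsmooth nonconvex optimization. arXiv:2604.00278 (2026).
3. Bolte, J., Le, T., Moulines, É., Pauwels, E.: Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517 (2024).
4. Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal. **22**, 366–389 (1976).
5. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Programming **184**, 71–120 (2020).
6. Daniilidis, A., Malick, J.: Filling the gap between lower-$C^1$ and lower-$C^2$ functions. J. Convex Anal. **12**, 315–329 (2005).
7. Dasgupta, S., Gupta, A.: An elementary proof of a theorem of Johnson and Lindenstrauss. Random Structures Algorithms **22**, 60–65 (2003).
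8. Davis, D., Drusvyatskiy, D.: Stochastic model-based minimization of weakly convex functions. SIAM J. Optim. **29**, 207–239 (2019).
9. Davis, D., Drusvyatskiy, D., Lee, Y.T., Padmanabhan, S., Ye, G.: A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. NeurIPS (2022).
10. Duchi, J.C., Jordan, M.I., Wainwright, M.J., Wibisono, A.: Optimal rates for zero-order convex optimization: the power of two function evaluations. IEEE Trans. Inform. Theory **61**, 2788–2806 (2015).
11. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math. **10**, 1257–1261 (1960).
12. Hanzely, F., Mishchenko, K., Richtárik, P.: SEGA: variance reduction via gradient sketching. NeurIPS (2018).
13. Hare, W., Sagastizábal, C., Solodov, M.: A proximal bundle method for nonsmooth nonconvex functions with inexact information. Comput. Optim. Appl. **63**, 1–28 (2016).
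14. Hintermüller, M.: A proximal bundle method based on approximate subgradients. Comput. Optim. Appl. **20**, 245–266 (2001).
15. Kerger, P.: Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. Preprint (2026).
16. Kiwiel, K.C.: A proximal bundle method with approximate subgradient linearizations. SIAM J. Optim. **16**, 1007–1023 (2006).
17. Kornowski, G.: The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780 (2026).
18. Kornowski, G., Shamir, O.: An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. J. Mach. Learn. Res. **25** (2024).
19. Lee, Y.T., Sidford, A., Vempala, S.S.: Efficient convex optimization with membership oracles. COLT (2018).
20. Li, J., Pan, S.: Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246 (2026).
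21. Marsden, A., O'Carroll, L., Sidford, A., Zhang, C.: Isotropic noise in stochastic and quantum convex optimization. NeurIPS (2025).
22. Noll, D.: Bundle method for non-convex minimization with inexact subgradients and function values. In: Computational and Analytical Mathematics, Springer Proc. Math. Stat. **50**, 555–592 (2013).
23. Risteski, A., Li, Y.: Algorithms and matching lower bounds for approximately-convex optimization. NIPS (2016).
24. Spingarn, J.E.: Submonotone subdifferentials of Lipschitz functions. Trans. Amer. Math. Soc. **264**, 77–89 (1981).
25. Zhang, H., Zhang, C., Qi, Z., Lin, Z.: Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. Preprint (2026).
26. Large initial gaps in weakly convex optimization. arXiv:2612.06342 (2026).
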